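# Optimally Precise Current-Effect Inference with Sublinear Regret in Nonstationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adaptive experiment, each observation of an inferior treatment improves inference and costs reward. When mean rewards are constant, confidence intervals of the smallest possible order of width therefore force linear regret. Sahu and Wells (2026) reached the same conclusion, in the worst case, for simultaneous intervals on *current treatment effects* under Hölder drift.

We show that drift permits optimal precision and sublinear regret together. Let $w_T^\star$ be the asymptotically smallest width that any valid procedure can guarantee, whatever its regret. For every $\eta>0$, our policy SIFT (*Screened Inference with Forecast Tests*) is valid over the entire Hölder class at width $(1+\eta)w_T^\star$. Its regret is $O(T/\log T)$ on every environment in the class that has some extra smoothness between finitely many breakpoints. With $s\le T$ breakpoints, the minimax regret at this width is of order $T\log(s+2)/\log T$, and SIFT attains it without knowing $s$.

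A second lower bound holds at individual environments. It shows that a procedure tailored to the true trajectory cannot improve on the order $T/\log T$. Both bounds extend to wider intervals, and they determine how much of the minimax price of inference can be avoided.

## 1 Introduction

An experimenter who cares only about inference can spread observations over all treatments. One who cares only about reward should soon concentrate on the best treatment. We ask whether an experiment can keep the precision of the first design while its average regret tends to zero, as in the second.

We study this question for effects that change over time. The intervals must then protect against every movement that the model allows, although the realized trajectory may be much more regular.

**Long-running comparisons.** A platform that monitors a feature against a control must allow for a change of trend at any moment. Such changes may nevertheless occur only a few times during the experiment.

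**Health interventions.** The benefit of a prompt or treatment may fade smoothly. An investigator would like participants to benefit from this regularity without making coverage depend on it.

### 1.1 Inference from adaptive experiments

For stationary bandits with a constant gap, Simchi-Levi and Wang (2023) show that the optimal estimation error scales as the inverse square root of regret. Ma, Cai and Wei (2026) develop a general theory of such laws for confidence intervals on a fixed target. In these finite-armed stationary problems, width of order $T^{-1/2}$ requires regret of order $T$.

Our construction draws on sequential analysis. In sparse recovery, adaptive sampling replaces the logarithm of the dimension by the logarithm of the sparsity (Malloy and Nowak, 2014; Castro, 2014; see also Haupt, Castro and Nowak, 2011). This is the closest precedent for our dependence on the number of breakpoints. In change detection, Banerjee and Veeravalli (2013) retain first-order optimal delay while observing any fixed positive fraction of the pre-change data. Cao (2026) considers vanishing fractions in sequential risk monitoring. Alternating between full and partial inspection goes back to Dodge (1943), and adaptive spending of a familywise error budget appears in Tian and Ramdas (2021).

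### 1.2 Nonstationarity and current-effect inference

Under $\beta$-Hölder drift, reward learning alone costs order $T^{(\beta+1)/(2\beta+1)}$ (Besbes, Gur and Zeevi, 2014; Jia et al., 2023; Suk, 2025). Sahu and Wells (2026) add the requirement of simultaneous intervals of width $w$ for all current effects. For a fixed number of arms, they prove that the additional minimax regret has order
$$
\frac{J}{w^2}\log\frac J\delta,\qquad J=(L/w)^{1/\beta},
$$
where $L$ is the Hölder constant and $1-\delta$ is the confidence level. This is linear in $T$ at the smallest feasible order of width. Their policy TRACE pays this price in every environment with a constant gap. They also prove a lower bound without the logarithm at one constant environment.

Near the smallest feasible width, that logarithm separates linear from sublinear regret. The sparse-recovery method of screening cheaply and then confirming with a long sample does not apply directly there. The optimal interval already uses almost every round, and past rounds cannot be sampled again. This raises the following question.

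> *Can a bandit policy guarantee essentially the precision of the best pure-inference design while its average regret vanishes, and on which environments?*

### 1.3 Our contributions

1. **Optimal precision with sublinear regret.** SIFT comes within any fixed factor $1+\eta$ of the best guaranteed width and has regret $O(T/\log T)$ on piecewise smoother environments. Its regret is also uniformly sublinear on a Sobolev ball over which this width is rate-optimal.

2. **A sharp dependence on irregularity.** With $s$ breakpoints, the price of inference has order $Jw^{-2}\log((s\wedge J+2)/\delta)$. One policy attains this for all $s$.

3. **A lower bound at each environment.** Every valid procedure pays a gap-weighted price of order $Jw^{-2}\log(1/\delta)$ at each environment whose means stay away from $0$ and $1$. At such environments, forecasts can save at most the logarithm that SIFT saves.

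### 1.4 Organization

Section 2 gives the model. Section 3 presents the tradeoff, the policy, and the limits on further improvement. Section 4 concludes. The main proofs are in Appendices A–D.

### 1.5 Notation

We fix $K\ge2$, $\beta,L,\eta\in(0,1]$ and $\delta\in(0,1/8]$, and let $T\to\infty$. Positive constants $c,C$, and those hidden by $\asymp$, depend only on $K,\beta,\eta$. The phrase "for large $T$" and all $o(1)$ terms may depend on the fixed parameters and on the sequence of widths. They are uniform over environments, procedures and $s$. We write $a\wedge b=\min\{a,b\}$ and $x_+=\max\{x,0\}$.

## 2 Current-effect bandit model

We use the model of Sahu and Wells (2026). The arms are $\mathcal A=\{0,\dots,K-1\}$, arm $0$ is the reference, and $\mathcal A_+=\mathcal A\setminus\{0\}$. The class $\mathcal M_{\beta,L}$ consists of all $\mu=(\mu_a)_{a\in\mathcal A}$ with $\mu_a:[0,1]\to[0,1]$ and
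$$|\mu_a(u)-\mu_a(v)|\le L|u-v|^\beta .$$
In round $t$, the learner chooses $A_t$ and receives a Bernoulli reward $Y_t$ with mean $\mu_{t,A_t}$, where $\mu_{t,a}=\mu_a(t/T)$.

Let $\Delta_a(u)=\max_b\mu_b(u)-\mu_a(u)$. The dynamic regret and the integrated gap are
$$
\mathscr R_T(\pi,\mu)=\mathbb E_\mu^\pi\sum_{t=1}^T\Delta_{A_t}(t/T),
\qquad
\overline\Delta(\mu)=\sum_{a\in\mathcal A}\int_{1/2}^1\Delta_a(u)\,du .
$$
Using the first $t-1$ rounds, the learner reports an interval $\mathscr C_t(a)$ for each current effect $\tau_t(a)=\mu_{t,a}-\mu_{t,0}$, $a\in\mathcal A_+$.

**Definition 1 (Validity).** A procedure is *$(w,\delta)$-valid* if, for each $\mu\in\mathcal M_{\beta,L}$, the following hold together with probability at least $1-\delta$: every interval contains its target, and every interval with $t\ge\lceil T/2\rceil$ has length at most $w$.

Set $\gamma=2+1/\beta$ and $\kappa=(K-1)^{1/\gamma}$. Our benchmark for precision is
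$$
w_T^\star=2(1+\kappa)\,L^{1/(2\beta+1)}\left(\frac{(\beta+1)\log T}{4\beta^2T}\right)^{1/\gamma}. \tag{1}
$$
Proposition 1 below confirms that no valid procedure has asymptotically smaller width.

Throughout, $w=w_T\to0$ with $\liminf w/w_T^\star>0$, and $J=(L/w)^{1/\beta}$. Thus $J\to\infty$ and $T/J\to\infty$, and the Hölder condition reads $|\mu_a(u)-\mu_a(v)|\le w(J|u-v|)^\beta$.

**Definition 2 (Breakpoints).** Fix $\beta'>\beta$ and $L'\ge0$. The class $\mathcal P_s$ contains those $\mu\in\mathcal M_{\beta,L}$ for which $[0,1]$ can be cut at no more than $s$ points so that
$$|\mu_a(u)-2\mu_a(u-x)+\mu_a(u-2x)|\le L'x^{\beta'}$$
for all $a$, whenever $[u-2x,u]$ lies within one piece.

**Remark 1.** For $\beta<1$, it suffices that the pieces be Hölder with a larger exponent. For $\beta=1$, it suffices that they have a Hölder derivative. The sinusoidal and piecewise linear environments in the experiments of Sahu and Wells are of this kind. Unless stated otherwise, validity is required over all of $\mathcal M_{\beta,L}$, and $\mathcal P_s$ is used only to evaluate regret.

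## 3 Theoretical results

### 3.1 The regret–precision tradeoff with few breakpoints

We state the tradeoff in the regime where inference costs at least as much as reward learning.

**Theorem 1 (Tradeoff with $s$ breakpoints).** *Suppose $w\ge(1+\eta)w_T^\star$ and $J/w^2\ge T^{(\beta+1)/(2\beta+1)}$. For large $T$ and every integer $s\ge0$,*
$$
\inf_{\pi:\,(w,\delta)\text{-valid}}\ \sup_{\mu\in\mathcal P_s}\mathscr R_T(\pi,\mu)\ \asymp\ \frac J{w^2}\log\frac{(s\wedge J)+2}{\delta}.
$$
*A single procedure, independent of $s,\beta',L'$, attains the upper bound.*

*Proof.* See Appendix A. ∎

The main consequence concerns the narrowest intervals.

**Corollary 1 (Optimal precision).** *At $w=(1+\eta)w_T^\star$, the minimax regret in Theorem 1 has order*
$$
T\,\frac{\log\big(((s\wedge T)+2)/\delta\big)}{\log T}.
$$
*It has order $T/\log T$ for fixed $s$ and $\delta$. It is sublinear if and only if $s+2=T^{o(1)}$.*

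*Proof.* Here $J/w^2=L^{1/\beta}w^{-\gamma}\asymp T/\log T$, and $T^{1/4}\le J\le T$ for large $T$. ∎

For fixed $s$, letting $\eta$ decrease slowly enough with $T$ gives width $(1+o(1))w_T^\star$ together with regret $o(T)$.

The same phenomenon occurs on a standard convex class.

**Corollary 2 (Sobolev drift).** *Let $\beta<1$ and $p=1/(1-\beta)$. Let $\mathcal W\subset\mathcal M_{\beta,L}$ consist of the absolutely continuous environments with $\|\mu_a'\|_p\le L$ for all $a$. For large $T$, there is a $((1+\eta)w_T^\star,\delta)$-valid procedure with*
$$\sup_{\mu\in\mathcal W}\mathscr R_T(\pi,\mu)\le C\,T\,\frac{\log\log T}{\log T}.$$
*No procedure has a smaller order of width, even if validity is required only on $\mathcal W$.*

*Proof.* See Appendix E. ∎

### 3.2 SIFT: Screened Inference with Forecast Tests

SIFT reserves enough rounds to run an optimal inference design, but usually releases them for reward learning. It tests a cheap forecast of each arm and takes the full sample only when the test fails to confirm the forecast. Set
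$$
\varepsilon=\frac{\eta}{200\gamma},\qquad r=\varepsilon w,\qquad \lambda=\frac w\gamma-25r,\qquad M=\lceil2\varepsilon^{-1/\beta}\rceil,
$$
$$
n=\Big\lfloor\frac T{MJ}\Big\rfloor,\qquad N=\lfloor T/n\rfloor,\qquad Q=\lfloor(\log J)^2\rfloor,\qquad D=\lceil3M\sqrt J\rceil .
$$
Block $i$ consists of the rounds $(i-1)n+1,\dots,in$ that do not exceed $T$. A *cell* is a pair $(i,a)$ with $i\le N$ and $a\in\mathcal A$.

**Kernel weights.** We use one-sided versions of the optimal-recovery kernels of Korostelev (1993) and Donoho (1994). Let $x_0=1/(2(1+\kappa))$ and $x_a=\kappa x_0$ for $a\in\mathcal A_+$, so that $x_0+x_a=1/2$. For $a\in\mathcal A$ and $1\le j\le M$, define
$$
\varphi_a(u)=(x_a-|u|^\beta)_+,\qquad I_a=\int_0^\infty\varphi_a,\qquad \omega_{a,j}=\frac1{I_a}\int_{(j-1)/M}^{j/M}\varphi_a .
$$
For an array $z$ indexed by cells and for $a\in\mathcal A_+$, put
$$
\mathcal K_{i,a}z=\sum_{j=1}^M\big(\omega_{a,j}z_{i+1-j,a}-\omega_{0,j}z_{i+1-j,0}\big).
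$$
The absolute values of these coefficients sum to $2$. We write $\mathcal K^{\mathcal U}_{i,a}z$ for the sum restricted to a set $\mathcal U$ of cells. The *window* of $i$ consists of blocks $i-M+1,\dots,i$.

**Slots.** Each cell $(i,a)$ owns three sets of rounds in block $i$. In order, they are a *pilot slot* of $\lceil r^{-2}\rceil$ rounds, a *test slot* of $\lceil\eta m_a\rceil$ rounds, and a *main slot* of
$$
m_a=\left\lceil\frac{(1+\eta)\gamma\log J}{2MI_aw^2}\right\rceil
$$
rounds. All slots are disjoint and have the same positions in every block. Appendix B checks that they fit. To *use* a round of a slot is to pull that slot's arm.

**Forecasts and tests.** Let $P_{i,a}$ be the average reward in the pilot slot. The forecast is the averaged linear extrapolation
$$
g_{i,a}=\frac1Q\sum_{j=1}^Q\big(2P_{i-j,a}-P_{i-2j,a}\big).
$$
The test at level $\alpha$ uses the test slot one round at a time. Let $U_l$ be the sum of its first $l$ rewards minus $lg_{i,a}$. The test stops and *clears* the cell as soon as
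$$
|U_l|\le6rl-\frac{\log(1/\alpha)}{8r}. \tag{2}
$$
If this never happens within the slot, the cell is not cleared.

**Algorithm 1 (SIFT).** The inputs are $T,K,\beta,L,w,\delta,\eta$.

1. Let $i_0=\lfloor(\lceil T/2\rceil-1)/n\rfloor$. Epoch $1$ starts with block $i_0-D+1$. From that block through block $N$, use every pilot slot.
2. Epoch $k$ starts with $D$ *full* blocks, in which every main slot is used and no test is run. If $k>J^{\varepsilon^2}$, all remaining blocks through $N$ are full.
3. The later blocks of epoch $k$ are *screened*. Test each cell at level $\alpha_k=\delta/(4KMk^2)$, and use its main slot exactly when it is not cleared.
4. Call a cell *open* if its main slot was used. Let $X_{i,a}$ be the main-slot average for an open cell, and $g_{i,a}$ for a cleared cell.
5. At the end of a screened block $i$, raise an *alarm* if, for some $a\in\mathcal A_+$ and some set $\mathcal U$ of open cells,
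$$|\mathcal K^{\mathcal U}_{i,a}(X-g)|>\lambda+6r. \tag{3}$$
After an alarm, the next epoch starts with block $i+1$.
6. Report $[-1,1]$ through block $i_0$. For $i_0\le i\le N$, report an interval of radius $w/2$ throughout block $i+1$. Its center is $\mathcal K_{i,a}g$ if block $i$ was screened and raised no alarm, and $\mathcal K_{i,a}X$ otherwise. Project the center onto $[-1,1]$ and intersect the interval with $[-1,1]$.
7. In every round not used above, run EXP3 (Auer et al., 2002) with learning rate $\sqrt{2\log K/(Kh)}$, restarted every $h=\lceil T^{2\beta/(2\beta+1)}\rceil$ calendar rounds. EXP3 and steps 1–6 ignore each other's observations.

The tests become stricter only after an alarm, so many inaccurate forecasts may be cleared. The analysis shows that only errors within one window per epoch matter. The maximum over subsets in (3) ensures that opening a cell can only bring the alarm forward. This monotonicity controls errors in that data-dependent window without a union bound over time.

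The regret depends on the following measure of irregularity.

**Definition 3 (Roughness count).** A point $u\in[0,1]$ is *rough* if
$$|\mu_a(u)-2\mu_a(u-x)+\mu_a(u-2x)|>w/\log J$$
for some $a$ and some $0<x\le(u/2)\wedge((\log J)^2/J)$. Let $S(\mu)$ be the least number of closed intervals of length $J^{-1/2}$ that cover the rough points.

**Theorem 2 (Upper bound for SIFT).** *Suppose $w\ge(1+\eta)w_T^\star$. For large $T$, SIFT is $(w,\delta)$-valid, and for every $\mu\in\mathcal M_{\beta,L}$,*
$$
\mathscr R_T(\mathrm{SIFT},\mu)\le C\big(\overline\Delta(\mu)+o(1)\big)\frac J{w^2}\log\frac{S(\mu)+2}\delta+C\,T^{(\beta+1)/(2\beta+1)}.
$$

*Proof.* See Appendix B. ∎

Since $S(\mu)\le\lceil\sqrt J\rceil$ always, SIFT also retains the worst-case rate of TRACE.

### 3.3 Limits of further improvement

A procedure might be supplied with an excellent forecast. The next bound applies even if it was designed with the true environment in hand, provided that it remains valid on the whole class.

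**Theorem 3 (Lower bound at each environment).** *For large $T$, every $(w,\delta)$-valid procedure $\pi$ and every $\mu\in\mathcal M_{\beta,L}$ with values in $[1/8,7/8]$ satisfy*
$$
\mathscr R_T(\pi,\mu)\ge c\big(\overline\Delta(\mu)-o(1)\big)\frac J{w^2}\log\frac1\delta .
$$

*Proof.* See Appendix C. ∎

Thus, in the regime of Theorem 1, SIFT has the optimal order of regret at each fixed such environment that has finitely many breakpoints and $\overline\Delta(\mu)>0$.

Theorem 2 also shows that the adaptation bound of Sahu and Wells (2026, Section 3.5) is sharp. Their constant environment has $S=0$. For fixed $\delta$ and a regret budget $b$ between $CT^{(\beta+1)/(2\beta+1)}$ and $T/\log T$, SIFT attains their width $L^{1/(2\beta+1)}b^{-\beta/(2\beta+1)}$ up to a constant.

Finally, we justify the benchmark (1). The following proposition adapts the classical sup-norm and testing arguments (Korostelev, 1993; Donoho, 1994; Low, 1997; Genovese and Wasserman, 2008). We include it only to calibrate the results above.

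**Proposition 1 (Precision benchmark).** *The following hold for large $T$.*

*(i) If $\eta<1$, no procedure is $((1-\eta)w_T^\star,\delta)$-valid.*

*(ii) For some $c_0>0$, no procedure meets the requirement of Definition 1 at width $c_0w_T^\star$, even with $\mathcal M_{\beta,L}$ replaced by $\mathcal P_3$ or by $\mathcal W$.*

*Proof.* See Appendix D. ∎

## 4 Conclusion

Simultaneous coverage puts a logarithm into the smallest width that can be guaranteed for a drifting effect. That logarithm need not be paid in regret unless the environment is irregular in polynomially many places. As a result, nearly optimal precision is compatible with average regret of order $1/\log T$, and no smaller order is possible at environments with a gap and interior means.

The results are asymptotic with $K$ fixed, and the constants in SIFT are large when $\eta$ is small. We have not determined the best regret constant, or whether the factor $\log\log T$ in Corollary 2 can be removed.

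## A Proof of Theorem 1

**Upper bound.** Let $\mu\in\mathcal P_s$. Since $w=LJ^{-\beta}$ and $\beta'>\beta$, we have $L'((\log J)^2/J)^{\beta'}\le w/\log J$ for large $T$. Every rough point therefore lies at most $2(\log J)^2/J\le J^{-1/2}$ to the right of a breakpoint. Hence $S(\mu)\le s\wedge\lceil\sqrt J\rceil$, and Theorem 2 applies.

**A change-of-measure inequality.** Consider two environments whose means lie in $[1/16,15/16]$ during the first $t-1$ rounds. Suppose that during those rounds they differ only on one arm in a fixed set of rounds, and there by at most $16w$. Let $N'$ count the pulls of that arm in that set. If an event $E$ is determined by the first $t-1$ rounds and $\mathbb P(E)\ge7/8$, then
$$
Cw^2\,\mathbb E[N']\ \ge\ \tfrac78\log\frac1{\mathbb P'(E)}-\log2. \tag{4}
$$
This follows from the chain rule for relative entropy, data processing, and the Bernoulli bounds
$$y\log(1/y')-\log2\ \le\ \mathrm{kl}(y,y')\ \le\ \frac{(y-y')^2}{y'(1-y')}.$$
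The same proof applies when both environments, and $E$, depend on a random parameter that has the same law under $\mathbb P$ and $\mathbb P'$. We also use that $\frac78\log z-\log2\ge\frac12\log z$ for $z\ge8$.

**Tent environments.** Put $\ell=\lceil4^{1/\beta}T/J\rceil$. For large $T$,
$$4w\le L(\ell/T)^\beta\le8w. \tag{5}$$
Let $q=\lfloor T/(5\ell)\rfloor\asymp J$ and $t_j=\lceil T/2\rceil+(2j-1)\ell$ for $1\le j\le q$. For $\theta\in\{0,1\}^q$, set $\mu_0\equiv3/4$, $\mu_a\equiv1/4$ for $a\ge2$, and
$$
\mu_1(u)=\frac14+2w\sum_{j=1}^q\theta_j\Big(1-\frac{|Tu-t_j|}\ell\Big)_+ .
$$
By (5),
$$|\mu_1(u)-\mu_1(v)|\le2w\min\{1,T|u-v|/\ell\}\le L|u-v|^\beta.$$
The environment is piecewise linear with at most $3\sum_j\theta_j$ breakpoints, and each pull of arm $1$ costs at least $1/4$.

Define $\widehat\theta_j=0$ if $-1/2\in\mathscr C_{t_j}(1)$, and $\widehat\theta_j=1$ otherwise. For every $\theta$, a valid procedure has $\widehat\theta=\theta$ with probability at least $1-\delta$.

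**Lower bound.** If $s<48$, apply Theorem 3 to the constant environment $\theta=0$. Otherwise let $k=\lfloor s/3\rfloor\wedge q$, which is at least $16$ for large $T$, and let $\rho=k/(2q)$.

Draw $\theta$ sequentially. Let $B_j$ be the event $\sum_{i<j}\theta_i<k$. On $B_j$ draw $\theta_j\sim\mathrm{Bern}(\rho)$, and otherwise set $\theta_j=0$. The resulting environment always lies in $\mathcal P_s$. Markov's inequality gives $\mathbb P(B_j)\ge1/2$, so $\mathbb P(B_j,\theta_j=0)\ge1/4$.

Define
$$E_j=\{\widehat\theta_i=\theta_i\text{ for all }i<j,\ \widehat\theta_j=0\},\qquad b_j=\mathbb P(E_j\mid B_j,\theta_j=1).$$
Validity gives $\mathbb P(E_j\mid B_j,\theta_j=0)\ge7/8$. On $E_j\cap B_j\cap\{\theta_j=1\}$, the first error occurs at $j$, so these events are disjoint. Therefore $(\rho/2)\sum_jb_j\le\delta$, that is,
$$\frac1q\sum_jb_j\le\frac{4\delta}k .$$

Given $B_j$, the law of $(\theta_i)_{i<j}$ does not depend on $\theta_j$, and later coordinates do not affect rounds before $t_j$. Let $N_j$ count the pulls of arm $1$ in rounds $t_j-\ell<t<t_j$. Applying (4) to the two conditional laws gives
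$$
\mathbb E[N_j]\ge\tfrac14\,\mathbb E[N_j\mid B_j,\theta_j=0]\ge\frac c{w^2}\Big(\tfrac78\log\frac1{b_j}-\log2\Big).
$$
Sum over $j$ and use Jensen's inequality. The regret averaged over the prior is at least $cqw^{-2}\log(k/(4\delta))$. Since $q\asymp J$, $k\asymp s\wedge J$ and $k\ge16$, this proves the claim. ∎

## B Proof of Theorem 2

Realize the rewards as $Y_t=Y_{t,A_t}$, where the $Y_{t,a}\sim\mathrm{Bern}(\mu_{t,a})$ are independent. Call $Y_{t,a}$ a pilot, test or main variable if $t$ belongs to the corresponding slot of arm $a$. Steps 1–6 depend only on these three independent families.

Let $\bar\mu_{i,a}$ be the average of $\mu_{t,a}$ over the main slot. Let $\bar\mu_{i,a}+\zeta_{i,a}$ be the average of the main variables, whether or not they are observed. For $i>i_0-M$, let $e_{i,a}=\bar\mu_{i,a}-g_{i,a}$ be the forecast error. These forecasts are defined because $D\ge M+2Q$ for large $T$.

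Within one block, each mean varies by at most $wM^{-\beta}\le r$. Also $T/n=(1+o(1))MJ$.

### B.1 Capacity, bias and noise

Direct integration gives
$$
I_a=\frac{\beta x_a^{\gamma-1}}{\beta+1},\qquad \int_0^\infty\varphi_a^2=\frac{2x_a}\gamma I_a,\qquad \int_0^\infty u^\beta\varphi_a(u)\,du=\Big(1-\frac2\gamma\Big)x_aI_a. \tag{6}
$$

**Lemma 1.** *For large $T$, the slots fit in a block. Moreover, for $i_0\le i\le N$, $a\in\mathcal A_+$, $t$ in block $i+1$, any fixed set $\mathcal U$ and any $y>0$,*
$$|\mathcal K_{i,a}\bar\mu-\tau_t(a)|\le w/2-\lambda-23r, \tag{7}$$
$$\mathbb P\big(|\mathcal K^{\mathcal U}_{i,a}\zeta|>y\big)\le2J^{-(1+\eta)(\gamma y/w)^2}. \tag{8}$$

*Proof.* From (6) and $\kappa^\gamma=K-1$, we get $\sum_aI_a^{-1}=(\beta+1)x_0^{-\gamma}/(2\beta)$. Substituting (1),
$$
\frac1n\sum_am_a=(1+o(1))(1+\eta)\Big(\frac{w_T^\star}w\Big)^\gamma\,\frac{(2\beta+1)\log J}{\log T}.
$$
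For large $T$ we have $J\le T^{1/(2\beta+1)}$. The test slots add a factor $1+\eta+o(1)$, and the pilot slots are of lower order. All slots together therefore occupy a fraction at most $(1+o(1))(1+\eta)^{2-\gamma}<1$ of the block.

For (7), let $t'$ lie in block $i+1-j$ and let $u\in[(j-1)/M,j/M]$. Then $J(t-t')/T\le u+2/M$. For any arm, the means at $t$ and $t'$ thus differ by at most $wu^\beta+r$. Integrate against $\varphi_a/I_a$ and $\varphi_0/I_0$, and use (6). The total bias is at most
$$(1-2/\gamma)\,w/2+2r=w/2-\lambda-23r .$$

For (8), the Cauchy–Schwarz inequality and (6) give $\sum_j\omega_{a,j}^2\le2x_a/(\gamma MI_a)$ for every arm. The squared coefficients of the individual rewards in $\mathcal K^{\mathcal U}_{i,a}\zeta$ therefore sum to at most
$$
\sum_j\Big(\frac{\omega_{a,j}^2}{m_a}+\frac{\omega_{0,j}^2}{m_0}\Big)\le\frac{2w^2}{(1+\eta)\gamma^2\log J}.
$$
Hoeffding's inequality yields (8). ∎

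Let $\mathcal E_1$ be the event that $|\mathcal K^{\mathcal U}_{i,a}\zeta|\le\lambda$ for all $i\in[i_0,N]$, all $a\in\mathcal A_+$ and all $\mathcal U$. For each $(i,a)$, only $4^M$ subsets matter. Since $\gamma\lambda/w=1-\eta/8$ and $(1+\eta)(1-\eta/8)^2\ge1+\eta/2$,
$$
\mathbb P(\mathcal E_1^c)\le2\cdot4^MKN\,J^{-1-\eta/2}\le CJ^{-\eta/2}. \tag{9}
$$

### B.2 The tests

**Lemma 2.** *Condition on the pilot variables, and test a cell with forecast error $e$ at level $\alpha\le1/8$.*

*(i) If $|e|>8r$, the cell is cleared with probability at most $\alpha$.*

*(ii) If $|e|\le3r$, the expected number of test and main pulls is at most $Cw^{-2}\log(1/\alpha)$.*

*Proof.* Let $Z_l$ be the sum of the first $l$ centered test variables, and let $H=\log(1/\alpha)/(8r)$. Then $|U_l-Z_l-le|\le rl$.

If $e>8r$, then (2) implies $Z_l\le-rl-H$. In that case $\exp(-8rZ_l-8r^2l)\ge1/\alpha$. By Hoeffding's lemma this process is a nonnegative supermartingale starting at $1$, so Ville's inequality gives (i). The case $e<-8r$ is symmetric.

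If $|e|\le3r$ and the test continues past some $l\ge H/r$, then $|Z_l|>2rl-H\ge rl$. This has probability at most $2\exp(-2r^2l)$. Summing over $l$, the expected number of test pulls is at most $H/r+1+r^{-2}$. The main slot is used only after the test slot is exhausted. The number of main pulls is therefore at most $1/\eta$ times the number of test pulls, which proves (ii). ∎

The next lemma replaces the union bound over blocks. Its proof uses the one-coordinate case of the correlation inequality of Harris (1960).

**Lemma 3 (Errors just before a monotone stopping time).** *Let $(\xi_c)$ be independent $\{0,1\}$-valued variables indexed by a finite set of cells, and let $i(c)$ be the block of $c$. Let $\sigma=\sigma(\xi)$ take values in $\mathbb N\cup\{\infty\}$. Assume that $\sigma$ is nonincreasing in each coordinate, and that $\{\sigma\le i\}$ depends only on the $\xi_c$ with $i(c)\le i$. If $\mathbb P(\xi_c=0)\le\alpha$ for every $c$ in a fixed set $\mathcal B$, then*
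$$
\mathbb P\big(\xi_c=0\text{ for some }c\in\mathcal B\text{ with }i(c)\le\sigma<i(c)+M\big)\le KM\alpha .
$$

*Proof.* Let $F_c=\{i(c)\le\sigma<i(c)+M\}$, and fix all coordinates other than $\xi_c$. The condition $\sigma\ge i(c)$ does not involve $\xi_c$. The indicator of $\sigma<i(c)+M$ is nondecreasing in $\xi_c$. Hence so is the indicator of $F_c$, and
$$\mathbb P(F_c,\ \xi_c=0)\le\mathbb P(\xi_c=0)\,\mathbb P(F_c).$$
Sum over $c\in\mathcal B$, and note that at most $KM$ of the events $F_c$ occur at once. ∎

### B.3 Validity

Condition on all pilot variables. The forecast errors are then deterministic. Let $\mathcal B$ be the set of cells with $|e|>8r$. Call block $i$ *critical* if $|\mathcal K_{i,a}e|>\lambda+23r$ for some $a\in\mathcal A_+$.

Fix $k\le J^{\varepsilon^2}$, and condition further on epoch $k$ starting with a given block $i_1$. This event involves only earlier blocks. The test and main variables from block $i_1$ onward therefore keep their joint law.

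For each cell $c$ in blocks $i_1+D,\dots,N$, set $\xi_c=0$ if the level-$\alpha_k$ test would clear it, and $\xi_c=1$ otherwise. Regard the cells with $\xi_c=1$, and those in the epoch's full blocks, as open. On these cells $X-g=\zeta+e$.

Let $\sigma$ be the first block in $[i_1+D,N]$ that is critical or satisfies (3), with $\sigma=\infty$ if there is none. Through block $\sigma$, this description agrees with the actual run. All the windows involved start after block $i_1$, because $D\ge M$.

Let $i^*$ be the first critical block in $[i_1+D,N]$, if one exists, and let $a^*$ be the least arm witnessing this. Both are deterministic under our conditioning. Call the epoch *good* if the following hold:

- **(a)** If $\sigma<\infty$, no cell of $\mathcal B$ in the window of $\sigma$ is cleared.
- **(b)** If $i^*$ exists, then $|\mathcal K^{\mathcal B}_{i^*,a^*}\zeta|\le r$.

Given the main variables, $\sigma$ satisfies the assumptions of Lemma 3. Indeed, opening a cell only enlarges the family of sets in (3), and criticality does not depend on $\xi$. By Lemmas 2(i) and 3, condition (a) fails with probability at most $KM\alpha_k$. By (8) and $\gamma\ge3$, condition (b) fails with probability at most $2J^{-9\varepsilon^2}$.

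Remove the conditioning and sum over $k\le J^{\varepsilon^2}$. The probability that $\mathcal E_1$ fails or one of these epochs is not good is at most
$$
CJ^{-\eta/2}+\frac\delta4\sum_{k\ge1}k^{-2}+2J^{-8\varepsilon^2}\le\delta
$$
for large $T$. We work on the complementary event.

*In each epoch with $\sigma<\infty$, an alarm occurs at $\sigma$.* If $\sigma$ is not critical, this holds by definition. Otherwise $\sigma=i^*$. Cells outside $\mathcal B$ contribute at most $16r$ to $\mathcal K_{i^*,a^*}e$, so
$$|\mathcal K^{\mathcal B}_{i^*,a^*}e|>\lambda+7r .$$
By (a), the cells of $\mathcal B$ in this window are open. By (b), they form a set satisfying (3).

Consequently, a screened block $i$ without an alarm is not critical. Its reported center satisfies
$$|\mathcal K_{i,a}g-\mathcal K_{i,a}\bar\mu|\le\lambda+23r .$$

Now suppose that block $i$ is full or raises an alarm. Any cleared cell in its window also lies in the window of the most recent alarm, so it has $|e|\le8r$ by (a). The difference $X-\bar\mu$ equals $\zeta$ on open cells and $-e$ on cleared cells. On $\mathcal E_1$, therefore,
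$$|\mathcal K_{i,a}X-\mathcal K_{i,a}\bar\mu|\le\lambda+16r .$$

In both cases, (7) puts the center within $w/2$ of $\tau_t(a)$ throughout block $i+1$. Round $\lceil T/2\rceil$ lies in block $i_0+1$, so the width requirement holds as well.

### B.4 Regret

**Reward-learning rounds.** Whether a round is given to EXP3 is decided before that round. On such a predictable subset of a restart period, EXP3 has expected regret at most $\sqrt{2Kh\log K}$ against any fixed arm (Sahu and Wells, 2026, Appendices B and D). The arm that is best at the start of the period loses at most $2L(h/T)^\beta$ per round. These rounds therefore contribute at most
$$\lceil T/h\rceil\sqrt{2Kh\log K}+2LT(h/T)^\beta\le CT^{(\beta+1)/(2\beta+1)}.$$

**Inference rounds.** Let $\Delta_{i,a}$ be the largest gap of arm $a$ in block $i$. A gap varies by at most $2r$ within a block, and $D=o(J)$. Hence
$$
\sum_{i=i_0-D+1}^N\ \sum_a\Delta_{i,a}\le CJ\big(\overline\Delta(\mu)+o(1)\big). \tag{10}
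$$
Each cell uses at most $Cw^{-2}\log J$ pulls. Write $S=S(\mu)$. If $S+1>J^{\varepsilon^2}$, then $\log J\le C\log(S+2)$, and (10) finishes the proof. Assume from now on that $S+1\le J^{\varepsilon^2}$.

Let $\mathcal E_2$ be the event that every forecast is within $r$ of its expectation. A forecast combines at most $2Q$ pilot averages, with coefficients of size at most $2/Q$. Hoeffding's inequality gives $\mathbb P(\mathcal E_2^c)\le2KN\exp(-Q/4)\le1/J$ for large $T$.

Call a block *rough* if it contains a round $t$ with $t/T$ rough. The expectation $\mathbb Eg_{i,a}$ is the average of $2\mu_{t-jn,a}-\mu_{t-2jn,a}$ over $j\le Q$ and over $t$ in the pilot slot of $(i,a)$. Here $jn/T\le(\log J)^2/J$. If block $i$ is not rough, each term is within $w/\log J\le r$ of $\mu_{t,a}$, and so within $2r$ of $\bar\mu_{i,a}$. On $\mathcal E_2$, every such block therefore has $|e_{i,a}|\le3r$ for all $a$.

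On $\mathcal E_1\cap\mathcal E_2$, condition (3) can thus hold only if the window contains a rough block. Each covering interval in Definition 3 meets at most $2M\sqrt J$ blocks. Two alarms attributed to the same interval would be fewer than $2M\sqrt J+M\le D$ blocks apart. But distinct alarms are more than $D$ blocks apart. Hence there are at most $S$ alarms and at most $S+1$ epochs.

Call a cell *routine* if it is screened in an epoch $k\le S+1$ and has $|e|\le3r$. This is determined before its test begins. By Lemma 2(ii) and (10), the routine cells and all the pilot slots together contribute expected regret at most
$$C\big(\overline\Delta(\mu)+o(1)\big)\frac J{w^2}\log\frac{S+2}\delta .$$

On $\mathcal E_1\cap\mathcal E_2$, every other sampled cell lies in one of at most $(S+1)D$ full blocks or at most $SD$ rough blocks. Using (9), the expected number of such cells is at most $C(J^{1/2+\varepsilon^2}+J^{1-\eta/2})$. At $Cw^{-2}\log J$ pulls each, they contribute $o(J/w^2)$. ∎

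## C Proof of Theorem 3

Take $\ell$ as in (5). Let $t_j=\lceil T/2\rceil+j\ell$ for those $j\ge0$ with $t_j\le T$. Fix $j\ge1$ and an arm $a$, and write $f=\mu_a$, $v=t_{j-1}/T$ and $v'=t_j/T$.

Since $f$ may saturate the Hölder constraint, we cannot simply add a bump to it. We use instead its extremal continuations (McShane, 1934):
$$
f^+(u)=\min_{0\le z\le v}\{f(z)+L|u-z|^\beta\},\qquad f^-(u)=\max_{0\le z\le v}\{f(z)-L|u-z|^\beta\}.
$$
Both satisfy the Hölder condition and equal $f$ on $[0,v]$. On $[v,v']$, all three functions stay within $8w$ of $f(v)$. For $z\le z'\le v$,
$$
L(v'-z)^\beta+L(v'-z')^\beta-|f(z)-f(z')|\ge L(v'-z')^\beta\ge4w .
$$
Thus $f^+(v')-f^-(v')\ge4w$, and one continuation differs from $f$ by at least $2w$ at $v'$. Clip it to $[0,1]$, which changes nothing on $[0,v']$ for large $T$. Substituting it for $\mu_a$ gives an environment $\mu'\in\mathcal M_{\beta,L}$.

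Some current effect at round $t_j$ differs by at least $2w$ between $\mu$ and $\mu'$. Let $E$ be the event that its interval has length at most $w$ and contains its value under $\mu$. Validity gives $\mathbb P_\mu(E)\ge7/8$ and $\mathbb P_{\mu'}(E)\le\delta$. By (4), the expected number of pulls of $a$ in $(t_{j-1},t_j]$ under $\mu$ is at least $cw^{-2}\log(1/\delta)$.

Each such pull costs at least $\min_{[v,v']}\Delta_a$. The gap varies by at most $16w$ on $[v,v']$, and these intervals cover all but $o(1)$ of $[1/2,1]$. The minima, summed over $j$ and $a$, are therefore at least $(T/\ell)(\overline\Delta(\mu)-o(1))$. Since $T/\ell\asymp J$, the theorem follows. ∎

## D Proof of Proposition 1

**Part (i).** Put $w=(1-\eta/2)w_T^\star$, define $J$ accordingly, and let $\ell=\lceil T/J\rceil$. Choose an integer $R$ such that
$$\rho:=(1+3/R)(1-\eta/2)^\gamma<1.$$
The second half of the horizon contains $q=T^{1/(2\beta+1)-o(1)}$ disjoint segments of $(R+2)\ell$ rounds.

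Start with all means equal to $1/2$. In each segment, choose independently and uniformly a round $t$ among the middle $R\ell$, an arm $a\in\mathcal A_+$, and a sign $\theta\in\{\pm1\}$. Add $\theta w\varphi_a(J(u-t/T))$ to $\mu_a(u)$, and subtract $\theta w\varphi_0(J(u-t/T))$ from $\mu_0(u)$. Then $\tau_t(a)=\theta w/2$.

Each bump satisfies the Hölder condition and has height at most $w/2$. Supports in different segments are at least $1/J$ apart. The environment therefore lies in $\mathcal M_{\beta,L}$.

Say that a segment *fails* unless $\mathscr C_t(a)$ contains $\theta w/2$ and has length less than $w$. For any history and any $(t,a)$, at least one of the two signs fails.

Condition on everything before the segment. Let $\mathbb P_0$ be the law under which all means in the segment equal $1/2$. For a pair $(t,a)$, let $d_{t'}$ be the perturbation, for $\theta=1$, of the arm pulled at round $t'$. Summing over rounds $t'<t$ of the segment, set
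$$V_{t,a}=\sum d_{t'}^2,\qquad Z_{t,a}=\sum d_{t'}(2Y_{t'}-1).$$
By (1) and (6),
$$
v:=\frac{Tw^2}J\int_0^\infty\varphi_0^2=\frac{(1-\eta/2)^\gamma\log T}{2(2\beta+1)}.
$$

The kernels are nonincreasing on $[0,\infty)$, and $\int_0^\infty\varphi_a^2=(K-1)\int_0^\infty\varphi_0^2$ for $a\in\mathcal A_+$. Hence each pull, of any arm, adds at most $(K-1)v$ to $\sum_{t,a}V_{t,a}$. On every history, the average of $V_{t,a}$ over pairs is thus at most $(1+2/R)v$. So at least a fraction $1/(R+3)$ of the pairs satisfy $V_{t,a}\le\bar v:=(1+3/R)v$.

Let $y=\sqrt{2(R+3)\bar v}$. Under $\mathbb P_0$, stop the martingale $Z_{t,a}$ just before its predictable variation would exceed $\bar v$. Chebyshev's inequality then gives
$$\mathbb P_0(V_{t,a}\le\bar v,\ |Z_{t,a}|>y)\le\frac1{2(R+3)}.$$
A uniformly chosen pair therefore has $V_{t,a}\le\bar v$ and $|Z_{t,a}|\le y$ with $\mathbb P_0$-probability at least $1/(2(R+3))$.

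On that event, use $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$. For either sign, the likelihood ratio before round $t$ satisfies
$$
\prod_{t'<t}\big(1+2\theta d_{t'}(2Y_{t'}-1)\big)\ge\exp\{-2y-2(1+2w)\bar v\}=T^{-\rho/(2\beta+1)-o(1)}.
$$
Each segment thus fails with conditional probability at least $T^{-\rho/(2\beta+1)-o(1)}$. Since $\rho<1$, the probability that none of the $q$ segments fails tends to zero. This rules out validity at any width below $w$.

**Part (ii).** Put $w=c_0w_T^\star$, and use the tent environments, $\ell$ and $q$ of Appendix A. Let $\mathbb P_0$ correspond to no tent, and $\mathbb P_j$ to the $j$th tent alone. These environments belong to $\mathcal P_3$. When $\beta<1$ they also belong to $\mathcal W$, since (5) gives $\|\mu_1'\|_p\le4w(\ell/T)^{-\beta}\le L$.

Let $\Lambda_j=d\mathbb P_j/d\mathbb P_0$. The tents occupy disjoint intervals of rounds, so successive conditioning gives $\mathbb E_0[\Lambda_i\Lambda_j]=1$ for $i\ne j$. It also gives
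$$\mathbb E_0\Lambda_j^2\le(1+22w^2)^{2\ell}\le\exp(Cc_0^\gamma\log T)\le T^{1/5}$$
when $c_0$ is small enough.

Since $q\ge T^{1/4}$ for large $T$, the $\chi^2$-divergence of $q^{-1}\sum_j\mathbb P_j$ from $\mathbb P_0$ tends to zero. But validity on these environments would give the event $\{\widehat\theta=0\}$ probability at least $7/8$ under $\mathbb P_0$ and at most $1/8$ under the mixture. This is a contradiction. ∎

## E Proof of Corollary 2

Let $\mu\in\mathcal W$ and $\bar x=(\log J)^2/J$. Suppose that $u$ is rough because of arm $a$. Then the integral of $|\mu_a'|$ over $[(u-2\bar x)_+,u]$ exceeds $w/\log J$. By Hölder's inequality and $\beta p=p-1$, the integral of $|\mu_a'|^p$ over that interval exceeds
$$
(w/\log J)^p(2\bar x)^{1-p}=2^{1-p}L^p(\log J)^{2-3p}.
$$
Any set of rough points with mutual distances greater than $2\bar x$ therefore has at most $K2^{p-1}(\log J)^{3p-2}$ elements. A maximal such set yields a cover of the rough points by intervals of length $4\bar x\le J^{-1/2}$.

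Hence $\log(S(\mu)+2)\le C\log\log T$ uniformly on $\mathcal W$, and Theorem 2 gives the regret bound. The statement about width is Proposition 1(ii). ∎
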